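\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Xc{{\cal X}}
\def\Pc{{\cal P}}
\def\Qc{{\cal Q}}
\def\Lc{{\cal L}}
\def\Hc{{\cal H}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\uF{\underline{F}}
\def\oF{\overline{F}}
\def\proof{\noindent\underline{\emph{Proof:}} }
\def\ep{\hbox{ }\hfill$\Box$\medskip}

\begin{document}

\title{Rockets and feathers in a nonzero-sum stochastic impulse game\\ between two energy retailers}
\author{Claude}
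\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a finite-horizon game in which two retailers face a random wholesale price and pay a fixed cost for each change of their own price. Prices lie on finite grids, the wholesale price is a Markov chain and profits are generic. Both costs are positive and small, and one is much smaller than the other. All results are uniform in the time step. Suppose that the low-cost retailer posts first at each date and may answer her rival. Under a monotonicity condition, we prove that in every Markov equilibrium the rival never cuts her price. Except just before the horizon, this price is the running maximum of the static Stackelberg price. The condition holds for linear market shares when the grids are fine, that of the low-cost retailer being the finer. If instead the rival moves first, prices follow the Stackelberg solution both up and down, so the order of interventions still matters as the time step vanishes. For almost every small perturbation of the profits, no other outcome is subgame perfect. Finally, we let the chain approach a Black--Scholes process, with frictions vanishing fast enough relative to the grids. Under the first timing both prices then converge to explicit functions of the wholesale price and its running maximum.
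\end{abstract}

\vspace{5mm}
\noindent{\bf Key words:} stochastic impulse games, subgame perfect equilibrium, menu costs, asymmetric pass-through, limit pricing.

\vspace{2mm}
\noindent{\bf MSC Classification (2020):} 91A15, 91A25, 49N25, 91B24.

\tableofcontents

\section{Introduction}

In this paper, we ask whether competition with fixed costs of intervention can force retail prices to rise with the wholesale price and not to fall with it. This pattern is known as ``rockets and feathers'' \cite{Bacon}. It has been documented for gasoline \cite{BCG} and in many other markets \cite{Peltzman}, and the British energy regulator cited it in 2014 as evidence of possible tacit coordination.

Our starting point is the game of A\"id, Ben Ajmia, Ga\"igi and Mnif \cite{ABGM}. It builds on the verification theorem for nonzero-sum impulse games of \cite{ABCCV} and on the retail model of Basei \cite{Basei}. Two retailers buy at a Black--Scholes price $X$. Their market shares are linear in the gap between their prices, and one of them loses all her customers when the gap reaches $\Delta$. In the simulations of \cite{ABGM}, the retailers have different intervention costs, prices seldom fall, and average prices rise although $X$ is a martingale. The authors suggest that such behaviour needs no collusion. They also argue that the order of interventions is unimportant, because the two intervention operators commute, and they leave the convergence of their numerical scheme open. The algorithms of \cite{ABMZZ,Zab} look for a solution of a system of quasi-variational inequalities (QVIs in short), and do not tell us whether the game has other equilibria. This point is essential here, since a pattern seen in one equilibrium among many may itself be a form of coordination.

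We determine the price of the high-cost retailer in \emph{every} Markov equilibrium, in the following regime. The three prices lie on finite grids and $X$ is a Markov chain. Retailer $i$ pays $c_i>0$ per intervention, the time step is $h$, and
\[
c_1\le\kappa,\qquad c_2+h\le\kappa c_1 ,
\]
where $\kappa>0$ depends on the grids, the jump rates and the profits, but not on the horizon. The step $h$ may be arbitrarily small compared with both costs. We leave out the discounting, the terminal payoff, the profit cap and the bounds on impulse sizes of \cite{ABGM}.

Theorem \ref{thA} concerns the timing in which retailer 2 posts first at each date and may answer a move of retailer 1. Under a genericity and a monotonicity assumption, retailer 1 never cuts her price. Except just before the horizon, this price \emph{equals} the running maximum of the static Stackelberg price. When $X$ rises, retailer 2 lets her rival move up. When $X$ falls, she keeps her own price high enough on average that a cut is not worth its cost to retailer 1. Theorem \ref{thB} concerns the timing in which retailer 1 moves first, and holds for all generic profits. Deterrence then fails, and prices follow the Stackelberg solution in both directions. Hence two explicit backward schemes for the same game, with the same positive costs, can have no common limit as $h\to0$. For almost every small perturbation of the profits, all subgame perfect equilibria have the same outcome, so neither result rests on a choice among equilibria.

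For the market shares of \cite{ABGM}, we then let the chain approach the Black--Scholes process, with frictions vanishing fast enough. Under the first timing the two prices converge to
\begin{equation}\label{limit}
P^*_t=y\vee\Big(\frac{3\Delta}2+\max_{u\le t}X_u\Big),\qquad
Q^*_t=P^*_t-\Delta+\frac{9\Delta^2}{8(P^*_t-X_t)},
\end{equation}
where $y$ is the initial price of retailer 1. We do not treat a diffusion with fixed costs, nor costs of comparable size such as those simulated in \cite{ABGM}.

The closest works on games with switching costs are the following. Lipman and Wang \cite{LW} showed that small costs create commitment in frequently repeated games with a finite horizon. Caruana and Einav \cite{CE} proved that the equilibrium does not depend on the order of moves in $2\times2$ games with rising switching costs, where payoffs depend on the final actions. We borrow from both the idea that backward induction on a fine grid turns a switching cost into commitment. Their games have no random state. Deterrence through one's own price is the limit pricing of Bain \cite{Bain}, aimed here at a price cut rather than at entry. The effect of quick answers on prices is studied in \cite{Bhaskar,BM}. Asymmetric adjustment has been obtained in some equilibria of a menu cost duopoly \cite{HMOS}, from the Edgeworth cycles of Maskin and Tirole \cite{MT,Eckert}, and from consumer search \cite{Tappata}. We know of no earlier derivation of a running maximum as the unique equilibrium price of such a game.

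The main difficulty is that backward induction has no comparison principle here. Retailer 2 may alternate between several prices on the time scale $c_2+h$, and we have no description of this pattern. If it gave retailer 1 a gain of order $c_1$, she would choose her price in order to collect that gain. We exclude this by a pigeonhole argument on the scales of her continuation values.

Section \ref{sec:model} presents the model and the two theorems. Section \ref{sec:prop} gives the properties of the value functions that are common to both timings. The theorems are proved in Sections \ref{sec:A} and \ref{sec:B}, and applied to the retail market in Section \ref{sec:retail}.

\section{The model}\label{sec:model}

\subsection{The state process}

Let $\Xc,\Pc,\Qc$ be finite subsets of $\R$. They contain the wholesale price $x$, the price $p$ of retailer 1 and the price $q$ of retailer 2. Given jump rates $\lambda(x,x')\ge0$ for $x'\ne x$, we set
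\[
\Lc v(x)=\sum_{x'}\lambda(x,x')\big(v(x')-v(x)\big),\qquad
\lambda(x)=\sum_{x'}\lambda(x,x'),\qquad \Lambda=1+\max_x\lambda(x).
\]
The interval $[0,T]$ is divided into $N$ periods of length $h\le1/\Lambda$. \emph{Date $n$} is the time $T-nh$, so dates are played in the order $N,\dots,1$. From one date to the next, the wholesale price moves with the kernel $I+h\Lc$.

\subsection{Value functions}

At each date the retailers observe the state and revise their prices according to one of two rules.
\begin{description}
\item[Timing A.] Retailer 2 may change her price. Then retailer 1 may change hers. If she does, retailer 2 may answer with a further change.
\item[Timing B.] Retailer 1 may change her price. Then retailer 2 may change hers.
\end{description}
In both cases retailer 2 can answer her rival before any trade takes place. Each change costs its author $c_i>0$. If date $n$ \emph{closes} at the prices $(p,q)$, retailer $i$ earns $h(f^i+e^i_n)(x,p,q)$ over the period. Here $f^i$ is her running profit and $e^i_n$ is a perturbation with $|e^i_n|\le c_1$. The main case is $e=0$. Each retailer maximizes her expected total profit net of costs. We write $X_t,P_t,Q_t$ for the three prices in force at time $t$.

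\begin{Definition}
A Markov equilibrium is a pure subgame perfect equilibrium in which each decision depends only on the date, the stage within the date and the current $(x,p,q)$, and in which retailer 1 keeps her price when she is indifferent.
\end{Definition}
Markov equilibria exist, by backward induction. Given one, $V^i_n(x,p,q)$ is the payoff of retailer $i$ from the start of date $n$, with $V^i_0=0$. Her payoff once the date has closed at $(p,q)$ is
\[
A^i_n(x,p,q)=h(f^i+e^i_n)(x,p,q)+(I+h\Lc)V^i_{n-1}(\cdot,p,q)(x).
\]

\subsection{Assumptions and main results}

A \emph{best reply} at $(x,p)$ is a maximizer of $f^2(x,p,\cdot)$. The first assumption says that the static game led by retailer 1 has a strict Stackelberg solution. The second excludes ties.

\medskip
\noindent$(\Hc1)$ For each $x$ there is a pair $s(x)=(s^1(x),s^2(x))\in\Pc\times\Qc$, with profits $r^i(x):=f^i(x,s(x))$, such that $s^2(x)$ is the only best reply at $(x,s^1(x))$, and $f^1(x,p,q)<r^1(x)$ whenever $p\ne s^1(x)$ and $q$ is a best reply at $(x,p)$.

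\medskip
\noindent$(\Hc2)$ If $p\ne s^1(x)$, then $f^i(x,p,q)\ne r^i(x)$ for all $q$ and $i=1,2$, and $f^2(x,p,\cdot)$ is injective on the set where it exceeds $r^2(x)$.

\medskip
Both hold as soon as each table $f^i(x,\cdot,\cdot)$ has distinct entries. For $p\ne s^1(x)$, we call $q$ \emph{generous} if $f^1(x,p,q)>r^1(x)$, and \emph{aggressive} otherwise. Best replies are aggressive. The third assumption says that retailer 2 gains from a higher rival price, even when she must leave her rival the Stackelberg profit.

\medskip
\noindent$(\Hc3)$ If $p<s^1(x)$, then $f^2(x,p,\cdot)<r^2(x)$. If $p>s^1(x)$, a generous price exists. Moreover, there are numbers $\theta(x,p)\ge0$, equal to zero for $p\le s^1(x)$, with the following property. Put $J=f^2+\theta\,(f^1-r^1)$ and
\[
\uF(x,p)=\max_{q\text{ generous}}f^2(x,p,q),\qquad \oF(x,p)=\max_{q}J(x,p,q)\qquad\text{for }p>s^1(x),
\]
and $\uF(x,p)=\oF(x,p)=r^2(x)$ for $p\le s^1(x)$. Then $\oF(x,p)<\uF(x,p')$ whenever $s^1(x)\le p<p'$.

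\medskip
In the retail model, $\oF-\uF$ tends to zero with the mesh of $\Qc$ (Section \ref{sec:retail}). Below, $\kappa$ and $C$ are positive constants that depend only on the grids, the rates, $f^1$, $f^2$ and $\theta$. We consider costs and time steps such that
\begin{equation}\label{regime}
c_1\le\kappa,\qquad \eps:=c_2+h\le\kappa c_1 .
\end{equation}

\begin{Theorem}\label{thA}
Assume $(\Hc1)$--$(\Hc3)$. There exist $\kappa$ and $C$ such that, under \eqref{regime}, every Markov equilibrium of timing A has the following properties, for every horizon and every initial state $(x,p,q)$.

\noindent{\rm(i)} Retailer 1 never lowers her price, and
\[
P_t=p\vee\max_{u\le t}s^1(X_u)\qquad\text{for all }t\le T-Cc_1 .
\]
\noindent{\rm(ii)} With $\delta=C(1+T)c_1$, we have $\big|V^1_N-\E\int_0^Tr^1(X_t)dt\big|\le\delta$ and
\[
\E\int_0^T\uF(X_t,P_t)dt-\delta\;\le\;V^2_N\;\le\;\E\int_0^TJ(X_t,P_t,Q_t)dt+\delta\;\le\;\E\int_0^T\oF(X_t,P_t)dt+\delta .
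\]
\end{Theorem}

\begin{Theorem}\label{thB}
Assume $(\Hc1)$--$(\Hc2)$. There exist $\kappa$ and $C$ such that, under \eqref{regime}, every Markov equilibrium of timing B has the following properties, for every horizon and every initial state.

\noindent{\rm(i)} If $Cc_1\le t\le T-Cc_1$ and $X$ is constant on $[t-Cc_1,t]$, then $(P_t,Q_t)=s(X_t)$.

\noindent{\rm(ii)} $\big|V^i_N-\E\int_0^Tr^i(X_t)dt\big|\le C(1+T)c_1$ for $i=1,2$.
\end{Theorem}

\section{Properties of the value functions}\label{sec:prop}

\subsection{Generic uniqueness}

\begin{Proposition}\label{unique}
Fix the timing, the costs, $h$ and $N$. For Lebesgue-almost every $e$, all subgame perfect equilibria, including mixed and history-dependent ones, have the same payoffs and the same closing prices after every history.
\end{Proposition}
\proof Suppose that the claim holds from date $n-1$ on. The continuation payoffs $V^i_{n-1}$ then depend only on the state and on $(e_k)_{k<n}$. For almost every $e_n$, two plays of date $n$ from the same state that close at different pairs give different payoffs to each retailer, whatever the numbers of changes. We solve date $n$ backwards. At each decision, all optimal choices lead to the same closing pair. They also give the same payoff to the other retailer. Indeed, the options of retailer 1 lead to different pairs, and the cost that she pays is determined by her closing price. Induction and Fubini's theorem complete the proof.
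\ep

For such $e$, Theorems \ref{thA} and \ref{thB} therefore describe all subgame perfect equilibria.

\subsection{The reserve of retailer 1}

From now on $(\Hc1)$--$(\Hc2)$ hold and a Markov equilibrium is fixed. The constant $C$ may change from line to line. It never depends on $\kappa\le1$, which is taken small enough for the inequalities below.

Let $\Gamma=4(1+\max_i\max|f^i|)$. Let $\gamma\in(0,1]$ be a lower bound for all nonzero numbers of the forms $|f^i(x,p,q)-r^i(x)|$ and $|f^2(x,p,q)-f^2(x,p,q')|$. When $(\Hc3)$ is assumed, $\gamma$ is also a lower bound for its gaps $\uF(x,p')-\oF(x,p)$. We set
\[
n_0=\Big\lceil\frac{4c_2}{\gamma h}\Big\rceil+2,\qquad n_1=\Big\lfloor\frac{c_1}{\Gamma h}\Big\rfloor,\qquad\eta=\frac{\gamma}{8\Gamma}.
\]
Then $n_0h\le C\eps$, $n_1h\ge c_1/(2\Gamma)$ and $n_1\ge n_0$. Since each retailer can avoid all costs,
\begin{equation}\label{apriori}
|V^i_k|\le kh\Gamma/4,\qquad |A^i_k|\le kh\Gamma/4 .
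\end{equation}
In timing A, retailer 2 moves first, and so $V^2_k(x,p,\cdot)$ has oscillation at most $c_2$.

Let $S^i_k(x)=A^i_k(x,s(x))$ and $S^i_0=0$. The \emph{reserve} of retailer 1 and the \emph{gain} of retailer 2 are
\[
R_k=V^1_k-S^1_k+c_1,\qquad G_k=V^2_k-S^2_k .
\]
We define $\hat R_k$ and $\hat G_k$ in the same way, with $A^i_k$ in place of $V^i_k$. We will prove the following statement by induction on $k$. It is trivial for $k=0$.

\medskip
\noindent$(I_k)$\quad(a) $V^i_k(x,s(x))=S^i_k(x)$. If $k\ge n_0$, then $R_k(x,s^1(x),\cdot)=c_1$.

\noindent\phantom{$(I_k)$}\quad(b) $0\le R_k\le2c_1$. If $k\ge n_1$ and $p\ne s^1(x)$, then $R_k(x,p,\cdot)\le(1-\eta)c_1$.

\noindent\phantom{$(I_k)$}\quad(c) In timing B, $|G_k|\le\gamma/(16\Lambda)$.

\medskip
\emph{We fix $n\ge1$, assume $(I_k)$ for $k<n$, and consider only dates $k\le n$.} We call a pair $(x,p)$ a \emph{fibre}, and omit it from the notation when it is fixed. By (a),
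\begin{equation}\label{rec}
\hat R_k(q)=R_{k-1}(q)+h\alpha_k(q),\qquad \hat G_k(q)=G_{k-1}(q)+h\beta_k(q),
\end{equation}
where $\alpha_k(q)$ and $\beta_k(q)$ are the values for $i=1$ and $i=2$ of
\[
(f^i+e^i_k)(x,p,q)-(f^i+e^i_k)(x,s(x))+\Lc\big[V^i_{k-1}(\cdot,p,q)-V^i_{k-1}(\cdot,s(x))\big](x).
\]
By (b), $|\alpha_k-(f^1-r^1)|\le Cc_1$. Hence $|\alpha_k|\le\Gamma$ and, for $p\ne s^1(x)$,
\begin{equation}\label{alpha}
\alpha_k\ge\gamma/2\ \text{ at generous prices},\qquad\alpha_k\le-\gamma/2\ \text{ at aggressive prices}.
\end{equation}
In timing B, (c) gives
\begin{equation}\label{betaB}
|\beta_k-(f^2-r^2)|\le\gamma/4,\qquad|\beta_k|\le\Gamma .
\end{equation}
We say that $u$ is \emph{more profitable} than $q$ if $f^2(u)>f^2(q)$. Using the oscillation bound in timing A and \eqref{betaB} in timing B, we get
\begin{equation}\label{beta}
\beta_k(u)\ge\beta_k(q)+\gamma/2\qquad\text{if $u$ is more profitable than $q$.}
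\end{equation}

\begin{Lemma}\label{decision}
At dates $k\le n_1$, retailer 1 never changes her price. At dates $k>n_1$, she keeps $s^1(x)$, and from any other price she can only change to $s^1(x)$. If retailer 1 is at $s^1(x)$ after her turn and $k\ge n_0$, the date closes at $s(x)$. Moreover, part {\rm(a)} of $(I_n)$ holds, $0\le R_n$, and $R_n\le2c_1$ if $n\le n_1$.
\end{Lemma}
\proof If $k\le n_1$, then $|A^1_k|\le c_1/4$ by \eqref{apriori}, so a change does not pay. Also $R_k$ and $\hat R_k$ lie in $[c_1/2,3c_1/2]$. If $k>n_1$, then $(I_{k-1})$ and \eqref{rec} give, for all $q,q'$ and $p\neq s^1(x)$,
\[
\hat R_k(x,s^1(x),q)\ge c_1-\Gamma h>(1-\eta)c_1+\Gamma h\ge\hat R_k(x,p,q').
\]
This proves the second assertion.

In the fibre $(x,s^1(x))$, retailer 2 thus faces no reaction, and maximizes $\hat G_k(q')-c_2\one_{q'\ne q}$ over $q'$. She solves the same problem when she answers a change to $s^1(x)$. For $q\ne s^2(x)$, let $z_k=G_k(s^2(x))-G_k(q)$. By \eqref{beta},
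\[
\hat G_k(s^2(x))-\hat G_k(q)\ge z_{k-1}+h\gamma/2 .
\]
Starting from $z_0=0$, induction shows that $s^2(x)$ is the only maximizer of $\hat G_k$, and that $z_k\ge\min(c_2,kh\gamma/2)$. For $k\ge n_0$ the difference above exceeds $c_2$, so retailer 2 ends at $s^2(x)$. This gives (a). It also shows that for $k>n_1$ a change to $s^1(x)$ is worth $S^1_k(x)-c_1$ to retailer 1, whatever $q$ is. Hence $R_k\ge0$.
\ep

Consequently, when $p\ne s^1(x)$, retailer 1 keeps her price at date $k$ if and only if $\hat R_k(q')\ge0$, where $q'$ is the price at which the date would then close. We say that $q'$ is \emph{accepted} if $\hat R_k(q')\ge0$, and \emph{rejected} otherwise. By \eqref{alpha}, generous prices are always accepted.

\subsection{Runs}

We fix a fibre with $p\ne s^1(x)$. Suppose that date $k$ starts from $q$. If retailer 1 changes her price, we put $\chi_k(q)=\dagger$, and then $R_k(q)=0$. Otherwise, $\chi_k(q)=q'$ is the closing price of retailer 2, and
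\begin{equation}\label{close}
R_k(q)=\hat R_k(q'),\qquad G_k(q)=\hat G_k(q')-c_2\one_{q'\ne q},\qquad\chi_k(q')=q' .
\end{equation}
The last equality holds because a price that is worth paying $c_2$ to reach is strictly worth keeping. We say that $q$ is \emph{kept} at date $k$ if $\chi_k(q)=q$.

The \emph{run} from $(k,q)$ is the sequence $q_k=\chi_k(q)$, $q_{k-1}=\chi_{k-1}(q_k)$, \dots. It stops at $\dagger$ or after date 1. It is the equilibrium path as long as $X$ does not move. We say that it \emph{occupies} $q_l$ at date $l$ if $q_l\neq\dagger$. If it occupies prices at the dates $k,\dots,j+1$, then
\begin{equation}\label{sum}
R_k(q)=R_j(q_{j+1})+h\sum_{l=j+1}^k\alpha_l(q_l).
\end{equation}

\begin{Lemma}\label{short}
Suppose that the run from $(k,q)$ occupies generous prices at no more than $C\eps/h$ dates. Then it lasts at most $Cc_1/h$ dates. If $k\ge n_1$, then $R_k(q)\le(1-\eta)c_1$.
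\end{Lemma}
\proof Let $l$ be the number of dates in the run. Since $R_0=c_1$, and the reserve is zero at $\dagger$, \eqref{alpha} and \eqref{sum} give
\[
0\le R_k(q)\le c_1\one_{l=k}+C\eps-\gamma lh/2 .
\]
Both claims follow, because $\gamma n_1h/2\ge2\eta c_1$.
\ep

A date $k$ is \emph{free} if, for every $q$, we have $\chi_k(q)\ne\dagger$ and $\chi_k(q)$ maximizes $\hat G_k(q')-c_2\one_{q'\ne q}$ over all $q'\in\Qc$. A price $u$ is \emph{available} at date $k$ if $\chi_k$ does not take the value $\dagger$, the oscillation of $G_k$ is at most $c_2$, and $G_k(u)\ge\hat G_k(u)$. At a free date, every price is available.

\begin{Lemma}\label{elim}
Let $u$ be available at each date of an interval $I$, and more profitable than $q$.

\noindent{\rm(i)} The price $q$ is not kept at $n_0$ consecutive dates of $I$.

\noindent{\rm(ii)} If $k-n_0$ and $k$ belong to $I$, then $\chi_k(q')\ne q$ for all $q'\ne q$.

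\noindent In particular, a run occupies prices less profitable than $u$ at no more than $2n_0$ dates of $I$.
\end{Lemma}
\proof For $k\in I$, the number $z_k=G_k(u)-G_k(q)$ lies in $[-c_2,c_2]$. If $q$ is kept at $k$, then $z_k\ge z_{k-1}+h\gamma/2$ by \eqref{beta}. As $(n_0-1)h\gamma/2>2c_2$, we get (i).

If $q$ is not kept at $k$, then $G_k(q)=G_k(\chi_k(q))-c_2\le G_k(u)$, that is, $z_k\ge0$. In the situation of (ii), it follows from (i) that $z_{k-1}\ge0$. Suppose that $\chi_k(q')=q$ with $q'\ne q$. Then $q$ is kept, so $z_k>0$. But $G_k(q)=G_k(q')+c_2\ge G_k(u)$, a contradiction.

Finally, outside the $n_0$ smallest dates of $I$, a run can be at a less profitable price only if it has kept that price since entering $I$. By (i), this lasts fewer than $n_0$ dates.
\ep

The next lemma is the key estimate. A generous price that is kept for a long time builds up a large reserve. The reserve spreads to the other prices, and retailer 2 then has no reason to be generous.

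\begin{Lemma}\label{key}
Let $u$ be a generous price, $I$ an interval of dates and $L\ge\eps$. Assume that:

\noindent{\rm(a)} $u$ is kept at every date of $I$;

\noindent{\rm(b)} if $k-1,k\in I$, a run that occupies a price at date $k$ also occupies one at date $k-1$;

\noindent{\rm(c)} each run occupies generous prices other than $u$ at no more than $L/h$ dates of $I$;

\noindent{\rm(d)} if $k,k+1\in I$, and $R_k(q)\ge\Gamma h$ for all $q$ with $\chi_k(q)\ne\dagger$, then date $k+1$ is free.

\noindent Then $I$ has at most $CL/h$ dates.
\end{Lemma}
\proof Choose a constant $C_1$ such that $4b/\gamma+n_0h\le C_1b$ for all $b\ge\eps$. Let $\omega=\Gamma(C_1+2)$, $b_j=\omega^jL$ and $M=|\Qc|+1$. All dates used below lie within $CL/h$ of $\min I$. We assume that they belong to $I$, and derive a contradiction.

By (a) and \eqref{alpha}, $R_k(u)$ increases by at least $h\gamma/2$ when $k$ increases by one. So there is a date $k_0$ such that $R_k(u)\ge b_{M+1}$ for all $k\ge k_0$ in $I$. One of the $M$ intervals $[b_j,b_{j+1})$, $1\le j\le M$, contains none of the $|\Qc|$ numbers $R_{k_0}(q)$. Fix this $j$. There are $n_0$ consecutive dates $k$ such that $\tau:=(k-k_0)h$ lies in $[4b_j/\gamma,C_1b_j]$.

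Take such a date $k$, and $q$ with $\chi_k(q)\ne\dagger$. By (b), the run from $(k,q)$ continues down to $k_0$. If it occupies $u$ at a date larger than $k_0$, then \eqref{sum} gives $R_k(q)\ge b_{M+1}-\Gamma\tau$. If it does not, then \eqref{sum} and (c) give
\[
0\le R_k(q)\le R_{k_0}(q_{k_0+1})-\gamma\tau/2+2\Gamma L\le R_{k_0}(q_{k_0+1})-b_j .
\]
By the choice of $j$, this forces $R_{k_0}(q_{k_0+1})\ge b_{j+1}$. In both cases,
\[
R_k(q)\ge b_{j+1}-\Gamma C_1b_j\ge\Gamma h .
\]
By (d), there are $n_0$ consecutive free dates in $I$. At these dates a best reply is available, and it is more profitable than the generous price $u$. This contradicts (a) and Lemma \ref{elim}(i).
\ep

\section{The price ratchet}\label{sec:A}

In this section we consider timing A, assume $(\Hc3)$, and prove Theorem \ref{thA}. For $p>s^1(x)$, the \emph{limit price} $d=d(x,p)$ is the most profitable generous price. Since $f^2(x,p,d)=\uF(x,p)>r^2(x)$, no other price is equally profitable, by $(\Hc2)$. For $p\le s^1(x)$, we put $d(x,p)=s^2(x)$. We add the following statement to the induction hypothesis for $1\le k<n$.

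\medskip
\noindent$(I'_k)$\quad If $p>s^1(x)$, the limit price is available at date $k$. If $p<s^1(x)$, then either the dates $1,\dots,k$ are all free, or $\chi_k\equiv\dagger$.

\medskip
If the dates $1,\dots,k$ are all free in a fibre, then Lemma \ref{elim}, applied to a best reply, shows that Lemma \ref{short} applies to all runs from date $k$. Hence
\begin{equation}\label{allfree}
kh\le Cc_1,\qquad\text{and}\qquad R_k\le(1-\eta)c_1\ \text{ if }k\ge n_1 .
\end{equation}

\subsection{Retailer 2 prefers a high rival price}

\begin{Lemma}\label{mono}
For $k<n$, $p\le p'$ and all $x,q,q'$, we have $V^2_k(x,p',q')\ge V^2_k(x,p,q)-Cc_1$.
\end{Lemma}
\proof We first note that
\begin{equation}\label{below}
|G_k(x,p,q)|\le Cc_1\qquad\text{for }p\le s^1(x).
\end{equation}
Indeed, if $p=s^1(x)$ or $\chi_k\equiv\dagger$, then $-2c_2\le G_k\le0$. Otherwise we use \eqref{allfree} and \eqref{apriori}.

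We define
\[
\Psi_k=V^2_k+\theta R_k,\qquad\underline v_k(x,p)=V^2_k(x,p,d(x,p)),\qquad\overline v_k(x,p)=\max_q\Psi_k(x,p,q).
\]
Both $\underline v_k(x,p)$ and $\overline v_k(x,p)$ are within $Cc_1$ of $V^2_k(x,p,q)$, for every $q$.

Let $p\ge s^1(x)$ and $k\ge1$. Retailer 2 can close the date at $(p,d)$, so
\begin{equation}\label{low}
\underline v_k(x,p)\ge h\uF(x,p)+(I+h\Lc)\underline v_{k-1}(\cdot,p)(x)-Chc_1 .
\end{equation}
By $(I'_k)$ and Lemma \ref{decision}, retailer 1 keeps $p$ in equilibrium. If the date closes at $(p,q')$, then $\Psi_k(x,p,q)\le A^2_k(x,p,q')+\theta\hat R_k(x,p,q')$. We use \eqref{rec}, together with $|\alpha_k-(f^1-r^1)|\le Cc_1$ and $|\Lc(\theta R_{k-1})|\le Cc_1$. This yields
\begin{equation}\label{up}
\Psi_k(x,p,q)\le hJ(x,p,q')+(I+h\Lc)\Psi_{k-1}(\cdot,p,q')(x)+Chc_1 .
\end{equation}

For $p<p'$, let $D_k(x,p,p')=\underline v_k(x,p')-\overline v_k(x,p)$. Let $\nu(p)$ be the number of points of $\Pc$ in $[p,\infty)$. We claim that $D_k\ge-C_2c_1\nu(p)$ for a large constant $C_2$. We argue by induction on $k$ and, for fixed $k$, by downward induction on $p$. The case $k=0$ is clear. If $p\ge s^1(x)$, then \eqref{low}, \eqref{up} and $(\Hc3)$ give
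\[
D_k(x,p,p')\ge h(\gamma-Cc_1)+(I+h\Lc)D_{k-1}(\cdot,p,p')(x)\ge-C_2c_1\nu(p).
\]
If $p<p'\le s^1(x)$, then $D_k\ge-Cc_1$ by \eqref{below}. If $p<s^1(x)<p'$, then \eqref{below} gives
\[
D_k(x,p,p')\ge D_k(x,s^1(x),p')-Cc_1\ge-C_2c_1(\nu(p)-1)-Cc_1 .
\]
The constants $C$ here do not depend on $C_2$. This proves the claim, and the lemma follows.
\ep

\subsection{Rises are provoked and cuts are deterred}

\begin{Lemma}\label{deter}
The statement $(I'_n)$ holds.
\end{Lemma}
\proof In the definition of $\beta_k$, the jump to $x'$ involves the difference $V^2_{k-1}(x',p,q)-V^2_{k-1}(x',s(x))$. By Lemma \ref{mono}, it has the sign of $p-s^1(x)$, up to an error $Cc_1$. With $(\Hc3)$, we obtain for $k\le n$
\begin{align}
\hat G_k(d)&\ge(1-h\lambda(x))\,G_{k-1}(d)+h\gamma/2&&\text{if }p>s^1(x),\label{starup}\\
\hat G_k(q)&\le(1-h\lambda(x))\,G_{k-1}(q)-h\gamma/2&&\text{if }p<s^1(x),\text{ for all }q.\label{stardown}
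\end{align}
Let $m_k=\min(kh\gamma/4,\gamma/(4\Lambda))$. Then $(1-h\lambda(x))m_{k-1}+h\gamma/2\ge m_k$. Also $m_k\ge\eta c_1>2c_2$ for $k\ge n_1$.

\smallskip
\noindent{\bf Case 1:} $p>s^1(x)$. The price $d$ is always accepted, so $G_k(d)\ge\hat G_k(d)$. By \eqref{starup} and induction, $\hat G_k(d)\ge m_k$. If $n\le n_1$, no price is rejected. If $n>n_1$, posting $d$ gives retailer 2 a gain of at least $m_n-c_2>0$, whereas posting a rejected price gives at most $0$. So $\chi_n$ does not take the value $\dagger$, and $d$ is available.

\smallskip
\noindent{\bf Case 2:} $p<s^1(x)$. If no price is rejected at the dates $1,\dots,n$, these dates are free. Otherwise, let $k^*>n_1$ be the smallest date at which some price is rejected. The dates below $k^*$ are free, so \eqref{stardown} and induction give $\hat G_{k^*}\le-m_{k^*}<-2c_2$. Posting a rejected price gives a gain of at least $-2c_2$. Hence $\chi_{k^*}\equiv\dagger$.

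Now let $k^*<k\le n$, and suppose that $\chi_{k-1}\equiv\dagger$. For $l\in\{k-1,k\}$, the least cost of provoking a move at date $l$ is
\[
w_l(q)=\min\big\{c_2\one_{q'\ne q}+c_2\one_{q'\ne s^2(x)}:\ q'\text{ rejected at date }l\big\}.
\]
We have $G_{k-1}=-w_{k-1}$ and $R_{k-1}=0$. So the prices rejected at date $k$ are exactly the aggressive ones. They include all prices rejected at date $k-1$, whence $w_k\le w_{k-1}$. By \eqref{stardown}, and since $2\Lambda c_2<\gamma/2$, posting an accepted price $q'$ from $q$ gives
\[
\hat G_k(q')-c_2\one_{q'\ne q}<-w_{k-1}(q')-c_2\one_{q'\ne q}\le-w_{k-1}(q)\le-w_k(q).
\]
Hence $\chi_k\equiv\dagger$.
\ep

\begin{Lemma}\label{reserveA}
The statement $(I_n)$ holds.
\end{Lemma}
\proof By Lemma \ref{decision}, it remains to show that $R_n\le(1-\eta)c_1$ when $n\ge n_1$ and $p\ne s^1(x)$. For $p<s^1(x)$, this follows from $(I'_n)$ and \eqref{allfree}.

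Let $p>s^1(x)$. The price $d$ is available at all dates, so runs continue to date 1. The other generous prices are less profitable than $d$. By Lemma \ref{elim}, a run occupies them at no more than $2n_0$ dates. If $R_k\ge\Gamma h$ on $\Qc$, every price is accepted at date $k+1$, and this date is free. Thus Lemma \ref{key} applies with $u=d$ and $L=2n_0h+\eps$. It gives an integer $n_2\le C\eps/h$ such that $d$ is never kept at more than $n_2$ consecutive dates.

Consider the run from $(n,q)$. If it does not occupy $d$ at any date larger than $n_0+n_2$, we conclude by Lemma \ref{short}. Otherwise, let $l>n_0+n_2$ be the largest date at which it occupies $d$. The run first leaves $d$ at a date $k\ge l-n_2>n_0$. Thus $q_{k+1}=d$ and $q_k=q'\ne d$. By Lemma \ref{elim}(ii), $q'$ is more profitable than $d$. Since $G_k(q')=G_k(d)+c_2$, we get from \eqref{beta}
\[
\hat G_{k+1}(q')>\hat G_{k+1}(d)+c_2 .
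\]
Yet $d$ is kept at date $k+1$. So $q'$ is rejected at that date, and $R_k(d)=R_k(q')<\Gamma h$. Between the dates $n$ and $k+1$, the run occupies generous prices at most $2n_0+n_2$ times. By \eqref{sum},
\begin{equation}\label{tight}
R_n(q)\le\Gamma h(1+2n_0+n_2)\le C\eps\le(1-\eta)c_1 .
\end{equation}
\ep

\noindent\underline{\emph{Proof of Theorem \ref{thA}:}}
By induction, $(I_n)$ and $(I'_n)$ hold for all $n$. Retailer 1 keeps any price $p\ge s^1(x)$. From $p<s^1(x)$ she can only move to $s^1(x)$, and by \eqref{allfree} she does so whenever $nh>Cc_1$. This proves (i).

By $(I_{n-1})$,
\begin{equation}\label{Srec}
\big|S^1_n-hr^1-(I+h\Lc)S^1_{n-1}\big|\le Chc_1 .
\end{equation}
We sum this over $n$ and use $|V^1_N-S^1_N|\le c_1$ to obtain the estimate for $V^1_N$.

For $V^2_N$, we iterate \eqref{low} and \eqref{up} along the equilibrium path, up to time $T-Cc_1$. When retailer 1 raises her price, we first replace $p$ by $s^1(x)$. By \eqref{below}, this creates an error of at most $Cc_1$, and it happens at most $|\Pc|$ times. The remaining time contributes at most $Cc_1$, by \eqref{apriori}. Finally, $J\le\oF$.
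\ep

\begin{Remark}{\rm
For $p>s^1(x)$ and $nh\ge Cc_1$, the proofs above give $0\le R_n\le C\eps$ and $G_n\ge m_n-c_2$. In the notation of \cite{ABGM}, $R_n$ is $V^1-{\cal M}^1V^1$, and $G_n$ is $V^2-\Hc^2V^2$ up to $c_2$. So on this whole region retailer 1 is within $C\eps$ of her obstacle and never intervenes, while the value of retailer 2 stays away from what an intervention would give her. A small tolerance in locating the contact set of the QVIs would therefore miss the ratchet.}
\end{Remark}

\section{The other order of interventions}\label{sec:B}

We now consider timing B and prove Theorem \ref{thB}. We fix a fibre with $p\ne s^1(x)$. Retailer 2 moves last, so any price $q'$ that she would choose at date $k$ satisfies
\begin{equation}\label{nearopt}
\hat G_k(q')\ge\max_{\Qc}\hat G_k-c_2 .
\end{equation}
A date $k$ is free if and only if $\chi_k$ does not take the value $\dagger$. If $\chi_k(q)=\dagger$, then $G_k(q)\in\{0,-c_2\}$. We call $q$ \emph{good} if $f^2(q)>r^2(x)$, and \emph{poor} otherwise. By \eqref{betaB}, $\beta_k\ge\gamma/2$ at good prices and $\beta_k\le-\gamma/2$ at poor prices.

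\begin{Lemma}\label{genB}
Every run occupies generous prices at no more than $C\eps/h$ dates.
\end{Lemma}
\proof
{\bf Step 1:} \emph{A run never moves to a more profitable price.} If $q_{k-1}\ne q_k$, then $G_{k-1}(q_{k-1})=G_{k-1}(q_k)+c_2$ by \eqref{close}. If $q_{k-1}$ were more profitable than $q_k$, then \eqref{beta} would give $\hat G_k(q_{k-1})>\hat G_k(q_k)+c_2$, against \eqref{nearopt}. In view of $(\Hc2)$, a run therefore occupies each good price on a single interval of dates, and poor prices on a final segment.

\smallskip
\noindent{\bf Step 2:} \emph{Poor prices.} Let $k,\dots,j+1$ be the dates of this final segment. Either $j=0$ or the run stops at $j$, so $G_j(q_{j+1})\le0$. Hence $\hat G_l(q_l)\le-(l-j)h\gamma/2$ for $j<l\le k$. If $l\ge2$ and date $l-1$ is not free, some price $q$ has $\hat G_l(q)\ge-c_2-\Gamma h$. Then \eqref{nearopt} gives
\[
(l-j)h\gamma/2\le2c_2+\Gamma h .
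\]
So all dates of the segment are free, except possibly the largest one and the $C\eps/h$ smallest ones. By Lemma \ref{elim}, the run occupies best replies at all but $C\eps/h$ dates of the segment. Best replies are aggressive.

\smallskip
\noindent{\bf Step 3:} \emph{Good prices.} We show that a good and generous price $u$ is never kept at more than $C\eps/h$ consecutive dates. We treat these prices in decreasing order of profitability, so we may assume the claim for those more profitable than $u$.

At every date, $G_k(u)\ge\min(-c_2,G_{k-1}(u)+h\gamma/2)$. Hence $G_k(u)\ge-c_2$. Let $I$ be an interval on which $u$ is kept. On $I$, $G_k(u)$ increases by at least $h\gamma/2$ with each date. After removing the $C\eps/h$ smallest dates, we may assume that $G_k(u)>c_2+\Gamma h$ on $I$.

We check the hypotheses of Lemma \ref{key}. Let $k\in I$, and let $q'$ be a price that retailer 2 would choose at date $k$. By \eqref{nearopt}, $\hat G_k(q')>\Gamma h$. So $G_{k-1}(q')>0$, and $\chi_{k-1}(q')\ne\dagger$. This gives (b). It also gives (d): if $R_{k-1}\ge\Gamma h$ wherever $\chi_{k-1}\ne\dagger$, then every such $q'$ is accepted at date $k$.

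For (c), poor prices are covered by Step 2, and more profitable prices by Step 1 and the induction. Let $q$ be a good price that is less profitable than $u$. While both are kept, $G_k(u)-G_k(q)$ lies in $[-c_2,c_2]$ by \eqref{nearopt}, and it increases by at least $h\gamma/2$ with each date. So a run occupies $q$ at fewer than $n_0$ dates of $I$. Thus (c) holds with $L=C\eps$, and Lemma \ref{key} proves the claim.

The three steps together prove the lemma.
\ep

\noindent\underline{\emph{Proof of Theorem \ref{thB}:}}
By Lemmas \ref{genB}, \ref{short} and \ref{decision}, parts (a) and (b) of $(I_n)$ hold, and every run lasts at most $Cc_1/h$ dates. Summing \eqref{rec} along a run gives $G_n\le Cc_1$.

For a lower bound, note that $\max_qG_k\ge-c_2$ if $k=0$ or if date $k$ is not free. At a free date, $\max_qG_k\ge\max_qG_{k-1}-\Gamma h$. Runs do not stop at free dates, so there are at most $Cc_1/h$ consecutive free dates. Hence $\max_qG_{n-1}\ge-Cc_1$, and
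\[
G_n(q)\ge\min\big(-c_2,\ \max_{\Qc}\hat G_n-c_2\big)\ge-Cc_1 .
\]
In the fibre $p=s^1(x)$ we have $-c_2\le G_n\le0$. Thus $|G_n|\le Cc_1\le\gamma/(16\Lambda)$, which completes the induction.

While $X$ stays at $x$, the equilibrium path follows a run. Away from the horizon, retailer 1 therefore reaches $s^1(x)$ within a time $Cc_1$, and the prices then stay at $s(x)$ by Lemma \ref{decision}. This proves (i). Since $|R_n|+|G_n|\le Cc_1$, inequality \eqref{Srec} holds for both retailers, and (ii) follows.
\ep

\begin{Corollary}\label{order}
Assume $(\Hc1)$--$(\Hc3)$ and fix $T$. Suppose that the initial state has $p>s^1(x)$, or that $\lambda(x,x')>0$ for some $x'$ with $s^1(x')<s^1(x)$. Then there are $a,\kappa'>0$ such that, for fixed $c_1\le\kappa'$ and $c_2\le\kappa'c_1$, and for any choice of Markov equilibria,
\[
\liminf_{h\to0}\big(V^2_N\text{ in timing A}\ -\ V^2_N\text{ in timing B}\big)\ge a .
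\]
\end{Corollary}
\proof By the two theorems, the difference is at least
\[
\gamma\int_0^{T}\P\Big(p\vee\max_{u\le t}s^1(X_u)>s^1(X_t)\Big)dt-C(1+T)c_1 .
\]
As $h\to0$, the integral converges to its value for the continuous-time chain. This value is positive and does not depend on the costs.
\ep

\section{Application to the retail energy market}\label{sec:retail}

We now take the profits used in the numerical study of \cite{ABGM}. With $\Delta>0$,
\[
f^1=(p-x)\pi,\qquad f^2=(q-x)(1-\pi),\qquad
\pi=0\vee\Big(\frac12-\frac{p-q}{2\Delta}\Big)\wedge1 .
\]
A set is \emph{$\rho$-dense} in an interval if every point of the interval is within $\rho$ of it.

\subsection{Verification of the assumptions}

\begin{Proposition}\label{retail}
Let $\Xc\subset[\underline y,\overline y-2\Delta]$. Let $\Pc\subset[\underline y,\overline y]$ be $\Delta/4$-dense in this interval, and such that each $x+3\Delta/2$, $x\in\Xc$, has a unique nearest point in $\Pc$. Then there is $\rho>0$ such that $(\Hc1)$--$(\Hc3)$ hold for almost every $\rho$-dense finite set $\Qc\subset[\underline y,\overline y]$ of any given cardinality. The price $s^1(x)$ is that nearest point.
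\end{Proposition}
\proof By scaling we take $\Delta=1$. We write $m=p-x$, and first let $q$ range over $\R$. For $|q-p|\le1$,
\[
q=p-1+2\pi,\qquad f^1=m\pi,\qquad f^2=(m-1+2\pi)(1-\pi).
\]
A price $q>p+1$ gives the same profits as $p+1$. A price $q<p-1$ gives the same $f^1$ as $p-1$, and a smaller $f^2$.

For $m>0$ the best reply is unique, lies in $[\underline y,\overline y]$, and gives $\pi=(3-m)^+/4$. Retailer 1 then earns $m(3-m)^+/4$. For $m\le0$ she earns at most $0$. So her best price in $\Pc$ is the point $s^1(x)$ nearest to $x+3/2$. Its margin $m_0$ lies in $[5/4,7/4]$, and her profit is $r_0=m_0(3-m_0)/4\in(0,9/16]$. For $m\le3$ the maximum of $f^2$ is $((m+1)^+)^2/8$. It is strictly smaller for $m<m_0$ than for $m=m_0$.

For $p\in\Pc$ with $m\ge m_0$, we put
\[
\pi_0=\frac{r_0}m,\quad q_0=p-1+2\pi_0,\quad F_0(m)=(m-1+2\pi_0)(1-\pi_0),\quad\theta=\frac{4r_0-m(3-m)}{m^2}.
\]
Then $q_0\in(x,p)$ and $\theta\ge0$. For $m=m_0$, we have $\theta=0$ and $q_0$ is the best reply. A direct computation gives
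\begin{equation}\label{lagr}
f^2+\theta(f^1-r_0)=F_0(m)-2(\pi-\pi_0)^2\qquad\text{for }|q-p|\le1 .
\end{equation}
So the left-hand side has its only maximum over $\R$ at $q_0$. Moreover, for all real $m\ge m_0$,
\[
F_0'(m)=1-\frac{\pi_0(3-4\pi_0)}{m}\ge1-\frac{9/16}{5/4}>0 .
\]

Now let $\rho\to0$. For $m>0$, the best replies in $\Qc$ converge to the best reply in $\R$. Hence $r^1\to r_0$ and $r^2\to F_0(m_0)$. For $p>s^1(x)$, a price is generous if and only if $\pi>r^1/m$. With \eqref{lagr}, this shows that $\uF$ and $\oF$ both converge to $F_0(m)$. There are finitely many pairs $(x,p)$, so all the strict inequalities in $(\Hc1)$ and $(\Hc3)$ hold for small $\rho$.

It remains to exclude ties. The function $f^2(x,p,\cdot)$ takes each positive value at most twice. So, for almost every $\Qc$, the price $s^2(x)$ is unique and the injectivity in $(\Hc2)$ holds. Next, let $p\ne s^1(x)$ and consider an equality
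\[
f^i(x,p,q)=f^i(x,s^1(x),q'),
\]
where $q'\in\Qc$ is close to the best reply at $(x,s^1(x))$. There the right-hand side is a nonconstant polynomial in $q'$. If $q$ and $q'$ are different points of $\Qc$, the equality therefore defines a null set. If $q=q'$ and $i=2$, it is impossible, because the two market shares differ and $q'>x$. If $q=q'$ and $i=1$, the two sides are piecewise affine with different slopes, namely $0$ or $m/2$ on the left and $m_0/2$ on the right. It then has finitely many solutions.
\ep

\subsection{The Black--Scholes limit}

Let $dX_t=X_t(\mu dt+\sigma dW_t)$ with $X_0>0$ and $\sigma>0$. Let $X^j$ be positive finite-state Markov chains that converge in law to $X$ in the Skorokhod space, with $\sup_{t\le T}X^j_t$ uniformly integrable. The usual Markov chain approximations \cite{KD} provide examples. Let $\Pc_j$ be grids as in Proposition \ref{retail} whose mesh tends to zero, and let the initial price of retailer 1 converge to $y$. We set
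\[
F(m)=\Big(m-\Delta+\frac{9\Delta^2}{8m}\Big)\Big(1-\frac{9\Delta}{16m}\Big).
\]

\begin{Corollary}\label{BS}
There exist grids $\Qc_j$ and numbers $\kappa_j>0$ with the following property. For each $j$, take any costs and time step that satisfy \eqref{regime} with $\kappa=\kappa_j$, and any Markov equilibrium. Then $V^1_N\to9\Delta T/16$ as $j\to\infty$. Moreover, the three prices converge jointly in law, for the topology of convergence in measure on $[0,T]$:

\noindent{\rm(i)} in timing A, to $(X,P^*,Q^*)$ given by \eqref{limit}, and $V^2_N\to\E\int_0^TF(P^*_t-X_t)dt$;

\noindent{\rm(ii)} in timing B, to $(X,X+3\Delta/2,X+5\Delta/4)$, and $V^2_N\to25\Delta T/32$.
\end{Corollary}
\proof We use the notation of the previous proof, with $\Delta=1$. As the mesh of $\Pc_j$ tends to zero, we have, uniformly,
\[
s^1(x)-x\to\frac32,\qquad r_0\to\frac9{16},\qquad F_0(m)-F(m)\to0,\qquad q_0-\Big(p-1+\frac9{8m}\Big)\to0 .
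\]
Now fix $j$ and consider timing A. For $p\ge s^1(x)$, let $\psi=F_0-f^2-\theta(f^1-r_0)$. It is continuous and nonnegative on $[\underline y,\overline y]$, and vanishes only at $q_0$. As $\Qc_j$ becomes dense, $\uF\to F_0$ and $J\to F_0-\psi$ uniformly. By Theorem \ref{thA}(ii), we can make $\E\int\psi\,dt$, taken up to time $T-Cc_1$, as small as we wish by choosing first $\Qc_j$ and then $\kappa_j$. Then $Q$ is close in measure to $q_0(X,P)$. In timing B, Theorem \ref{thB}(i) shows that the expected time during which $(P,Q)\ne s(X)$ is at most $C(1+T)c_1$. Finally, the chain with step $h$ converges in law to $X^j$ as $h\to0$.

We choose $\Qc_j$ and $\kappa_j$ so that all these errors, and those in the estimates of the values, are below $1/j$. The running maximum is a continuous functional at continuous paths, so the prices converge. The values converge by uniform integrability, since $F(3/2)=25/32$ and $0\le F(m)\le m$ for $m\ge3/2$.
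\ep

Formula \eqref{limit} describes rockets and feathers. Suppose that $y\le X_0+3\Delta/2$. When $X$ makes a new high, both retail prices follow it one for one. When $X$ falls, $P^*$ does not move. The price $Q^*$ passes on only the fraction $9\Delta^2/(8(P^*-X)^2)$ of a marginal fall. This fraction is at most $1/2$, and it shrinks as the fall deepens. If $\mu=0$, then
\[
\E P^*_t=\frac{3\Delta}2+\E\max_{u\le t}X_u
\]
is strictly increasing although $X$ is a martingale. An upward drift of this kind is what was observed numerically in \cite{ABGM}. Retailer 1 earns her Stackelberg profit in both timings, so all the extra margin goes to retailer 2.

In this regime, then, asymmetric pass-through needs no agreement and no choice of a favourable equilibrium. It does depend on the retailer with the higher cost having the chance to react to her rival's price before trade takes place. The continuous-time data of the game do not record this feature.

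\end{document}
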